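\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tpi}{\tilde\pi}

\title{Stability of Wasserstein information criteria at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein information criterion $U_p$ scores an experiment by the expected
cost $W_p^p$ of transporting the prior to the posterior. Helin, Marzouk and
Rojo-Garcia proved that $U_1$ is stable for sub-Gaussian priors when the noise is
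large enough, and obtained a partial result for $U_2$. We remove the restriction on
the noise and treat every $p$. For Gaussian and related priors, Lipschitz forward
maps and $1<p<\infty$, we show that $U_p^{1/p}$ changes by at most a constant times
the $W_p$ error of the prior. The perturbed prior is arbitrary, and no dimension
enters the constant. The corresponding bound for the posteriors is false, and for
$p=1$ the square root of a logarithm is necessarily lost. For general priors and
likelihoods we bound the error of $U_p$ linearly under one moment condition, which
we show to be necessary for every prior without atoms.
\end{abstract}

\section{Introduction}

A Bayesian experimental design is rarely computed from the exact model. The forward
map is replaced by a surrogate, and the prior by a truncation or a sample. The design
can be trusted only if the criterion being maximized is insensitive to these changes.
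We refer to \cite{HJM} for a survey of the field.

Consider an unknown $X$ with prior $\mu$ on a separable Hilbert space $\X$, observed
through
\begin{equation}\label{eq:model}
 Y=\G(X)+\xi,\qquad \xi\sim\mathcal N(0,\Gamma)\text{ on }\R^d,
\end{equation}
where $\Gamma$ is invertible and $\G$ depends on the design. Let $\mu^y$ be the
posterior and $\pi(y)$ the evidence. Helin, Marzouk and Rojo-Garcia \cite{HMR}
proposed the criterion
\[
 U_p=\E^{\pi(y)}W_p^p(\mu,\mu^y).
\]
Their main theorems \cite[Thms.~3.4, 3.5, 3.7]{HMR} concern its stability. They assume
that the forward maps are $L_1$-Lipschitz for the norm
$\|\cdot\|_\Gamma=|\Gamma^{-1/2}\cdot|$, that the priors integrate
$\exp(L_2\|x\|^2)$, and that
\begin{equation}\label{eq:largenoise}
 L_1^2<cL_2,
\end{equation}
where $c=(\sqrt2-1)/2$ for likelihood perturbations and $c=(\sqrt3-1)/2$ for prior
perturbations. The errors in $U_1$ and in the posterior are then bounded by the
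$L^2(\mu)$ error of $\G$ or the $W_2$ error of $\mu$. For $p=2$, with tildes marking
the perturbed model, they prove
\begin{equation}\label{eq:partial}
 |U_2-\widetilde U_2|\le K_1W_2(\mu,\tmu)
 +K_2\big(\E^{\pi(y)}W_2^2(\mu^y,\tmu^y)\big)^{1/2}.
\end{equation}
Three matters are left open there. Condition \eqref{eq:largenoise} excludes accurate
measurements, since $L_1$ is inversely proportional to the noise level. The last term
of \eqref{eq:partial} is not estimated. Finally, the prior error is measured in $W_2$
even when $p=1$. This paper addresses all three.

\subsection{Our contribution}

None of the following results restricts the noise level.
\begin{itemize}
\item Let $\mu$ be Gaussian, or more generally satisfy the Gaussian isoperimetric
inequality, and let $\G$ be Lipschitz. Theorem~\ref{thm:main} gives, for
$1<p<\infty$ and every $\tmu$ with a finite $p$-th moment,
\begin{equation}\label{eq:headline}
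 \big|U_p^{1/p}-\widetilde U_p^{1/p}\big|\le K\,W_p(\mu,\tmu),
\end{equation}
together with the analogous bound for $L^p(\mu)$ errors of $\G$. The distance $W_p$
cannot be replaced by one of lower order. For $p=1$ the sharp order is
$W_1\sqrt{\log(1/W_1)}$.

\item For arbitrary likelihoods and every $p\ge1$, Theorem~\ref{thm:moment} bounds
$|U_p-\widetilde U_p|$ with explicit constants. The bounds of \cite{HMR} for $U_1$
need only a second moment of $\mu$. With a fourth moment, the posterior term in
\eqref{eq:partial} is not needed. Theorem~\ref{thm:converse} shows that, for each
prior without atoms, the constant for likelihood perturbations is optimal up to a
factor depending only on $p$.

\item Theorem~\ref{thm:posterior} removes \eqref{eq:largenoise} from the posterior
bounds of \cite{HMR} and extends them to every $p$.
\end{itemize}

Inequality \eqref{eq:headline} cannot be deduced from stability of the posterior.
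Example~\ref{ex:bimodal} shows that a shift of a Gaussian prior by $t$ can move the
posterior by much more than $t$ on average. Our proof uses functional inequalities
only for the prior, so the posterior may have well-separated modes.

\subsection{Literature overview}

The closest later work is that of Wu, Liang and Yang \cite{WLY}, who study utilities
defined by integral probability metrics, among them $U_1$. Their weighted $L^1$ bound
for likelihood perturbations already yields, up to the constant, the case $p=1$,
$\tmu=\mu$ of Theorem~\ref{thm:moment}. Their bound for prior perturbations rests on a
multiplier condition that they verify on compact domains. Their theory does not cover
$p>1$. Other transport criteria are proposed in \cite{KNR}, and stability of the
expected information gain is treated in \cite{DHR}.

Posterior stability for fixed data is studied in \cite{Spr,GHHH}. A normalized form of
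$U_1$ appears as a measure of association in \cite{Wie}, where it is controlled by the
adapted Wasserstein distance. The proofs of Theorems~\ref{thm:moment} and
\ref{thm:posterior} keep the common mass of two joint laws in place and pay for the
rest with moments. This idea is used for adapted distances in \cite{EP,AHP}.

We also use three classical ideas. Functional inequalities are applied to Kantorovich
potentials in \cite{BGL}. The second inequality of Lemma~\ref{lem:shift} is the
Gaussian case of Wang's Harnack inequality \cite{Wang}. The lower bound in
Theorem~\ref{thm:converse} uses the decoding threshold of orthogonal signals, which is
also the critical point of the random energy model \cite{Der}.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:stability} states and
proves the bounds. Section~\ref{sec:examples} applies them to empirical priors and
examines their sharpness, and Section~\ref{sec:conclusions} lists what remains open.

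\section{Wasserstein information criteria and perturbed models}\label{sec:setting}

Let $\mathcal P_p$ be the set of probability measures on $\X$ with a finite $p$-th
moment. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, $k'$ for the
conjugate exponent of $k$, and $\Psi$ for the standard normal distribution function.
For $X\sim\mu$ we put $m_k=\|X-\E X\|_k$.

For a random element $X$ with law in $\mathcal P_p$ and any data $Y$, define
$\U(X;Y)=\E\,W_p^p(\mathrm{Law}(X),\mathrm{Law}(X|Y))$. Optimal couplings can be
selected measurably \cite[Cor.~5.22]{Vil}, so
\begin{equation}\label{eq:primal}
 \U(X;Y)=\min\{\E\|X-Z\|^p:\ \mathrm{Law}(Z)=\mathrm{Law}(X),\ Z\text{ independent of }Y\}.
\end{equation}
In particular $\U(X;Y)^{1/p}\le2m_p$.

\begin{lemma}\label{lem:samedata}
For $X,X'\in L^p$ and any data $Y$,
\[
 \E\,W_p^p(\mathrm{Law}(X|Y),\mathrm{Law}(X'|Y))\le\|X-X'\|_p^p,\qquad
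 |\U(X;Y)^{1/p}-\U(X';Y)^{1/p}|\le2\|X-X'\|_p.
\]
\end{lemma}
\begin{proof}
The law of $(X,X')$ given $Y$ couples the two conditional laws, which gives the first
bound. The second follows from it by the triangle inequalities for $W_p$ and $L^p$.
\end{proof}

We compare a model with prior $\mu$ and likelihood density $\pi(y|x)$ to one with
prior $\tmu$ and likelihood density $\tpi(y|x)$. Fix any coupling $(X,\tilde X)$ of the
priors. Given $(X,\tilde X)$, let $Y\sim\pi(\cdot|X)$ and
$\tilde Y\sim\tpi(\cdot|\tilde X)$. Set
\[
 U_p=\U(X;Y),\qquad \widehat U_p=\U(X;\tilde Y),\qquad
 \widetilde U_p=\U(\tilde X;\tilde Y).
\]
The middle quantity belongs to the model with prior $\mu$, likelihood
$\hat\pi(y|x)=\E[\tpi(y|\tilde X)\,|\,X=x]$ and evidence $\tpi(y)$. We call its
posterior $\hat\mu^y$. The perturbation is measured by
\[
 \delta_k=\|X-\tilde X\|_k\qquad\text{and}\qquad
 H=\Big(\int\big(\sqrt{\pi(y|X)}-\sqrt{\smash[b]{\tpi(y|\tilde X)}}\big)^2dy\Big)^{1/2}.
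\]
In the \emph{Gaussian case} both likelihoods come from \eqref{eq:model}, with
measurable forward maps $\G$ and $\tilde\G$. We then put
\[
 \Delta=\|\G(X)-\tilde\G(\tilde X)\|_\Gamma,\qquad \varepsilon_k=\|\Delta\|_k,
\]
and note that $H^2=2-2e^{-\Delta^2/8}\le\Delta^2/4$.

\medskip\noindent{\bf Likelihood perturbations.} If $\tmu=\mu$, take $\tilde X=X$.
Then $\delta_k=0$ and $\varepsilon_k^k=\E^\mu\|\G(x)-\tilde\G(x)\|_\Gamma^k$.

\medskip\noindent{\bf Prior perturbations.} If $\tilde\G=\G$ is $L_1$-Lipschitz, take a
coupling that is optimal for $W_k$. Then $\delta_k=W_k(\mu,\tmu)$ and
$\varepsilon_k\le L_1W_k(\mu,\tmu)$.

\section{Stability bounds at arbitrary noise level}\label{sec:stability}

Our main result places conditions on the reference model only. For $A\subset\X$ let
$A^t=\{x:\operatorname{dist}(x,A)<t\}$.

\begin{assumption}\label{ass:iso}
There are $L_1\ge0$ and $\sigma>0$ such that
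\begin{itemize}
\item[(i)] (Lipschitz) $\|\G(x)-\G(x')\|_\Gamma\le L_1\|x-x'\|$ for all $x,x'\in\X$;
\item[(ii)] (isoperimetric prior) $\mu(A^t)\ge\Psi(\Psi^{-1}(\mu(A))+t/\sigma)$ for all
Borel sets $A$ and all $t>0$.
\end{itemize}
\end{assumption}

\begin{example}
A Gaussian measure with covariance $C_0$ satisfies (ii) when $\sigma^2$ is the largest
eigenvalue of $C_0$ \cite{Bor}. So does a density $e^{-V}$ on $\R^n$ with
$D^2V\ge\sigma^{-2}I$ \cite{BaL}. The image of $\mu$ under a $\lambda$-Lipschitz map
satisfies (ii) with $\lambda\sigma$. This covers Lipschitz generative priors with
Gaussian input, and orthogonal series with independent uniform coefficients.
\end{example}

\begin{theorem}\label{thm:main}
In the Gaussian case, let $\mu$ and $\G$ satisfy Assumption~\ref{ass:iso}. Let
$\tmu\in\mathcal P_p$ and the measurable map $\tilde\G$ be arbitrary.
\begin{itemize}
\item[(i)] For $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that
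\[
 \big|U_p^{1/p}-\widetilde U_p^{1/p}\big|
 \le2\delta_p+C_p\,(m_p+\sigma+\sigma^2L_1)\,\varepsilon_p .
\]
\item[(ii)] For $p=1$ there is a universal constant $C$ such that
\[
 |U_1-\widetilde U_1|\le2\delta_1
 +C\big(m_1+\sigma\sqrt{\log(e+1/\varepsilon_1)}\big)\varepsilon_1 .
\]
\end{itemize}
\end{theorem}

Thus \eqref{eq:headline} holds with $K=2+C_pL_1(m_p+\sigma+\sigma^2L_1)$. For $p=2$ it
gives
\[
 |U_2-\widetilde U_2|\le2K\sqrt{U_2}\,W_2(\mu,\tmu)+K^2W_2^2(\mu,\tmu),
\]
so the leading error shrinks with the utility. If one asks only for a linear bound on
$U_p$ itself, moments suffice.

\begin{theorem}\label{thm:moment}
Let $1\le p<\infty$, $1\le q\le2$, $\mu,\tmu\in\mathcal P_p$ and $m_{pq'}<\infty$. For
arbitrary likelihood densities,
\[
 |U_p-\widetilde U_p|\le p\,2^p(m_p+\delta_p)^{p-1}\delta_p+2^{p+2}m_{pq'}^p\|H\|_q .
\]
In the Gaussian case the last term is at most $2^{p+1}m_{pq'}^p\varepsilon_q$.
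\end{theorem}

Take $q=2$ in the Gaussian case. A likelihood perturbation gives
$|U_1-\widetilde U_1|\le4m_2\varepsilon_2$. A prior perturbation of size
$w=W_2(\mu,\tmu)$ gives
\[
 |U_1-\widetilde U_1|\le(2+4L_1m_2)\,w,\qquad
 |U_2-\widetilde U_2|\le8\,(m_2+w+L_1m_4^2)\,w .
\]
The moment condition cannot be weakened for any prior without atoms.

\begin{theorem}\label{thm:converse}
Let $1\le p<\infty$, $1\le q\le2$, and let $\mu\in\mathcal P_p$ have no atoms. Let
$K(\mu)\in[0,\infty]$ be the least constant such that
$|U_p-\widetilde U_p|\le K(\mu)\varepsilon_q$ for all likelihood perturbations in the
Gaussian case, with any $d$ and any bounded Lipschitz $\G,\tilde\G$. Then
\[
 \tfrac13\,m_{pq'}^p\le K(\mu)\le2^{p+1}m_{pq'}^p .
\]
\end{theorem}

Our last statement concerns the posteriors. The case $p=1$, $q=2$ gives claim (i) of
\cite[Thms.~3.4, 3.5]{HMR} without \eqref{eq:largenoise}.

\begin{theorem}\label{thm:posterior}
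In the Gaussian case, let $\G,\tilde\G$ be $L_1$-Lipschitz, and let $\mu,\tmu$ integrate
$\exp(L_2\|x\|^2)$ for some $L_2>0$. For $1\le p<\infty$ and $1<q\le2$,
\[
 \E^{\pi(y)}W_p^p(\mu^y,\tmu^y)\le K(\delta_q+\varepsilon_q).
\]
Here $K$ depends only on $p,q,d,L_1,L_2$ and on upper bounds for $\|\G(0)\|_\Gamma$,
$\|\tilde\G(0)\|_\Gamma$ and the two exponential moments.
\end{theorem}

Section~\ref{sec:basic} collects three auxiliary lemmas. Section~\ref{sec:moment} proves
Theorems~\ref{thm:moment}--\ref{thm:posterior}, and Section~\ref{sec:main} proves
Theorem~\ref{thm:main}. A linear change of the data lets us take $\Gamma=I$. Except in
the proof of Theorem~\ref{thm:posterior}, we also translate $\X$ so that $\E X=0$.

\subsection{Basic properties}\label{sec:basic}

\begin{lemma}\label{lem:hellinger}
For $1\le q\le2$, each of the random variables
\[
 \Big(1-\frac{\hat\pi(Y|X)}{\pi(Y|X)}\Big)_+,\quad
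 \Big(1-\frac{\tpi(Y)}{\pi(Y)}\Big)_+,\quad
 \Big(1-\frac{\pi(\tilde Y|X)}{\hat\pi(\tilde Y|X)}\Big)_+,\quad
 \Big(1-\frac{\pi(\tilde Y)}{\tpi(\tilde Y)}\Big)_+
\]
has $L^q$ norm at most $2\|H\|_q$.
\end{lemma}
\begin{proof}
Let $\zeta=(1-\tpi(Y|\tilde X)/\pi(Y|X))_+$. Since $(1-s)_+\le2|1-\sqrt s|$, we have
$\E[\zeta^2|X,\tilde X]\le4H^2$. As $q\le2$, this gives $\|\zeta\|_q\le2\|H\|_q$. By
convexity of the positive part, the first two variables are at most $\E[\zeta|X,Y]$ and
$\E[\zeta|Y]$. For the last two, argue in the same way with
$(1-\pi(\tilde Y|X)/\tpi(\tilde Y|\tilde X))_+$.
\end{proof}

\begin{lemma}\label{lem:shift}
For $a>1$ there is $C_a$, independent of $d$, such that for $v\in\R^d$, bounded Borel
functions $F$ and Borel sets $B$,
\[
 |\E F(\xi+v)-\E F(\xi)|\le C_a|v|e^{C_a|v|^2}\|F(\xi)\|_a,\qquad
 \PP(\xi+v\in B)^a\le e^{C_a|v|^2}\PP(\xi\in B).
\]
\end{lemma}
\begin{proof}
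We have $\E F(\xi+v)=\E[\Lambda F(\xi)]$ with
$\Lambda=\exp(\langle v,\xi\rangle-|v|^2/2)$, whose law depends only on $|v|$. Here
$\|\Lambda\|_k=e^{(k-1)|v|^2/2}$. The bound $|e^s-1|\le|s|(1+e^s)$ and the
Cauchy--Schwarz inequality give $\|\Lambda-1\|_{a'}\le C_a|v|e^{C_a|v|^2}$. Both claims
follow from H\"older's inequality.
\end{proof}

The next lemma records standard consequences of isoperimetry, cf.\ \cite{BH}. We give
the proof because we need the descending slope
$|\nabla^-f|(x)=\limsup_{x'\to x}(f(x)-f(x'))_+/\|x-x'\|$.

\begin{lemma}\label{lem:iso}
Under Assumption~\ref{ass:iso}(ii), all moments of $\mu$ are finite, and:
\begin{itemize}
\item[(i)] $\mu(\|x\|\ge2m_1+t)\le\Psi(-t/\sigma)$ for $t>0$;
\item[(ii)] if $b\ge0$ and $\mu(A^t)\le\Psi(-b)$, then $\mu(A)\le e^{-bt/\sigma}\mu(A^t)$;
\item[(iii)] $\|f-\E^\mu f\|_{L^k(\mu)}\le3k\sigma\,\||\nabla^-f|\|_{L^k(\mu)}$ for
$1<k<\infty$ and bounded Lipschitz $f$.
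\end{itemize}
\end{lemma}
\begin{proof}
Enlarging a ball of mass at least $1/2$ shows that the tails are Gaussian. The ball
$\{\|x\|\le2m_1\}$ has such a mass, which gives (i). For (ii), we may assume
$\mu(A^t)=\Psi(-b_1)$ with $b\le b_1<\infty$. Then
$\mu(A)\le\Psi(-b_1-t/\sigma)\le e^{-b_1t/\sigma}\Psi(-b_1)$.

For (iii), let $F$ be bounded and Lipschitz with median $0$, and put
$F_t(x)=\inf_{\|x'-x\|<t}F(x')$. Then
\[
 \int(F-F_t)\,d\mu=\int_\R\big[\mu(\{F<s\}^t)-\mu(F<s)\big]\,ds .
\]
Divide by $t$, let $t\to0$, and use Fatou's lemma on each side. The function
$\Psi'\circ\Psi^{-1}$ is concave and exceeds $1/3$ at $1/2$, so its value at $v$ is at
least $\frac23\min(v,1-v)$. Hence
$\sigma\int|\nabla^-F|\,d\mu\ge\frac23\int|F|\,d\mu$. Take $F=|f_0|^{k-1}f_0$, where
$f_0$ is $f$ minus a median. H\"older's inequality gives
$\|f_0\|_k\le\frac32k\sigma\||\nabla^-f|\|_k$, and $\|f-\E^\mu f\|_k\le2\|f_0\|_k$.
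\end{proof}

\subsection{Proofs under moment conditions}\label{sec:moment}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
By Lemma~\ref{lem:samedata}, the numbers $\widehat U_p^{1/p}$ and
$\widetilde U_p^{1/p}$ differ by at most $2\delta_p$, and both are at most
$2(m_p+\delta_p)$. This bounds $|\widehat U_p-\widetilde U_p|$ by the first term of the
claim.

To compare $\widehat U_p$ with $U_p$, let $\gamma$ be the law of an optimal triple
$(X,Y,Z)$ in \eqref{eq:primal}, and put
\[
 w(x,y)=\min\{1,\ \hat\pi(y|x)/\pi(y|x),\ \tpi(y)/\pi(y)\}.
\]
The $(x,y)$-marginal of $w\gamma$ is dominated by the law of $(X,\tilde Y)$. Its
$(z,y)$-marginal is dominated by $\mu\otimes\tpi$. The two deficits have the same
$y$-marginal, so they can be glued along $y$ to a measure $\gamma'$. Then
$w\gamma+\gamma'$ is admissible in \eqref{eq:primal} for $\widehat U_p$.

Both $\gamma$ and $w\gamma+\gamma'$ have $x$-marginal $\mu$ and $z$-marginal $\mu$.
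Therefore $\gamma'$ has the same $x$- and $z$-marginals as $(1-w)\gamma$, and
\begin{equation}\label{eq:thinning}
 \widehat U_p-U_p\le2^{p-1}\E\big[(1-w)(\|X\|^p+\|Z\|^p)\big]\le2^pm_{pq'}^p\|1-w\|_q .
\end{equation}
Lemma~\ref{lem:hellinger} gives $\|1-w\|_q\le4\|H\|_q$. Exchanging the roles of $Y$ and
$\tilde Y$ gives the same bound for $U_p-\widehat U_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The upper bound is contained in Theorem~\ref{thm:moment}. The first inequality in
\eqref{eq:thinning} needs only $\mu\in\mathcal P_p$. Together with
$\E(1-w)\le2\varepsilon_1$ and uniform integrability, it shows that $U_p$ is continuous
in $\G\in L^q(\mu)$. By density, we may therefore test $K(\mu)$ with bounded measurable
maps.

Since $\mu$ has no atoms, $(\X,\mu)$ is isomorphic to $[0,1]$ with Lebesgue measure. For
$N=2^n$, the dyadic intervals split $\X$ into $N$ cells of mass $1/N$. Let $J=J_n$ be
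the index of the cell containing $X$. For a bounded measurable $t:\X\to\R$, consider the
data
\[
 Y^t=(r+t(X))\,e_J+\xi\in\R^N,\qquad r=\sqrt{2\log N},
\]
where $(e_j)$ is the standard basis. Note that $N\Psi(-r)\le1/r$. Fix $n_0$ and let
$X'=\E[X|J_{n_0}]$, which takes finitely many values. For $n\ge n_0$, let $x_j$ be its
value on cell $j$. Put $c_0(x)=\E\|x-X'\|^p$. All limits are taken as $n\to\infty$.

\emph{Lower bound for general $t$.} Let $B_j$ be the event that $j$ is the only index
with $Y^t_j>r$. With probability at least $1-1/r$, no coordinate other than the $J$-th
exceeds $r$. Given $X$, the $J$-th does so with probability $\Psi(t(X))$. If $Z$ has the
law of $X'$ and is independent of $Y^t$, then, uniformly in $Z$,
\[
 \E\|X'-Z\|^p\ge\sum_j\PP(B_j)c_0(x_j)-o(1)=\E[c_0(X')\Psi(t(X))]-o(1).
\]
By \eqref{eq:primal}, this bounds $\U(X';Y^t)$ from below.

\emph{Upper bound for $t=0$.} The event $B=\{Y^0_J\le r\}$ has probability $1/2$ and is
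independent of $X$. By \eqref{eq:primal}, adding its indicator to the data can only
increase the utility. On $B^c$ the product coupling contributes $\frac12\E c_0(X')$.

On $B$, the pair $(J,Y^0)$ has density $w_j(y)/N$ with respect to counting measure times
$\mathcal N(0,I)$, where $w_j(y)=e^{ry_j-r^2/2}\mathbf 1_{y_j\le r}$. The variables
$w_j(\xi)$ are i.i.d., with second moment $e^{r^2}\Psi(-r)\le N/r$. For a value $x$ of
$X'$, put $a_j=\mathbf 1_{x_j=x}-\PP(X'=x)$. Since $\sum_ja_j=0$,
\[
 \E\big[\mathbf 1_B\,|\PP(X'=x\,|\,Y^0,B)-\PP(X'=x)|\big]
 =\E\Big|\frac1N\sum_ja_jw_j(\xi)\Big|\le r^{-1/2}.
\]
On a fixed finite set, $W_p^p$ is bounded by a multiple of the total variation distance.
So $B$ contributes $o(1)$, and $\U(X';Y^0)\le\frac12\E c_0(X')+o(1)$.

\emph{Conclusion.} Let $n_0\to\infty$. Then $X'\to X$ in $L^p$, and
Lemma~\ref{lem:samedata} transfers both bounds to $X$. With $c(x)=\E\|x-X\|^p$ we obtain
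\[
 K(\mu)\|t\|_{L^q(\mu)}\ge\E\big[c(X)\big(\Psi(t(X))-\tfrac12\big)\big].
\]
Replace $t$ by $st$, let $s\downarrow0$, and take the supremum over $t$. This gives
$K(\mu)\ge\Psi'(0)\|c\|_{L^{q'}(\mu)}$. Finally, $\Psi'(0)>1/3$, and $c(x)\ge\|x\|^p$ by
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
Jensen's inequality gives $\E^\mu e^{-|y-\G(x)|^2/2}\ge ce^{-|y|^2}$. Hence
$\mu^y(\|x\|>t)\le Ce^{|y|^2-L_2t^2}$, and the $p$-th moment of $\mu^y$ is at most
$C(1+|y|)^p$. The same holds for $\tmu^y$. It follows that
\[
 \pi\,W_p^p(\mu^y,\tmu^y)\le C(1+|y|)^p|\pi-\tpi|
 +2^{p-1}\tpi\,W_p^p(\mu^y,\hat\mu^y)+2^{p-1}\tpi\,W_p^p(\hat\mu^y,\tmu^y).
\]
For the middle term we use $W_p^p(\alpha,\beta)\le2^{p-1}\int\|x\|^pd|\alpha-\beta|$
\cite[Thm.~6.15]{Vil} and the identity
\[
 \tpi(y)(\hat\mu^y-\mu^y)=(\hat\pi(y|\cdot)-\pi(y|\cdot))\mu+(\pi(y)-\tpi(y))\mu^y .
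\]
For the last term we use Lemma~\ref{lem:samedata}. Integration in $y$ yields
\[
 \E^{\pi(y)}W_p^p(\mu^y,\tmu^y)\le2^{p-1}\delta_p^p
 +C\iint(1+\|x\|+|y|)^p\,|\pi(y|x)-\hat\pi(y|x)|\,\mu(dx)\,dy .
\]
All moments of $X,\tilde X,Y,\tilde Y$ are controlled by the stated quantities. So
H\"older's inequality gives $\delta_p^p\le C\delta_q$ and, with
Lemma~\ref{lem:hellinger}, bounds the double integral by $C\varepsilon_q$.
\end{proof}

\subsection{Proofs for isoperimetric priors}\label{sec:main}

Let Assumption~\ref{ass:iso} hold and let $1<p<\infty$. Claim (i) of
Theorem~\ref{thm:main} is invariant under rescaling the norm of $\X$. We may therefore
assume
\begin{equation}\label{eq:normal}
 m_p+\sigma+\sigma^2L_1=\tfrac1{12}.
\end{equation}
Below, $C$ and $c$ denote positive constants that depend only on $p$.

We first construct nearly optimal dual potentials. They are bounded below, and their
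size is controlled by the transport cost, whatever the shape of the target measure.

\begin{lemma}\label{lem:potential}
Let $0<\eta<1/2$. For each $\rho\in\mathcal P_p$, with $W=W_p(\mu,\rho)$, there are a
continuous function $\phi$ and a $1$-Lipschitz function $u\ge0$ on $\X$ such that
\begin{itemize}
\item[(a)] $\int\phi\,d\rho'\le W_p^p(\mu,\rho')$ for all $\rho'\in\mathcal P_p$;
\item[(b)] $-C\eta^{1-p}\le\phi(x)\le\min\{u(x),\|x\|+m_p\}^p$ for all $x$;
\item[(c)] $\int\phi\,d\rho\ge(1-C\eta)W^p$;
\item[(d)] $\int|\min(\phi,1)|^{p'}d\rho+\rho(u\ge1/2)\le CW^p$.
\end{itemize}
The pair $(\phi,u)$ can be chosen as a countably valued Borel function of $\rho$.
\end{lemma}
\begin{proof}
The bound $\phi(x)\le(\|x\|+m_p)^p$ follows from (a) when $\rho'$ is the point mass at
$x$. If $W=0$, take $\phi=u=0$.

\emph{The case $W\ge1/\eta$.} Take $u(x)=\|x\|$ and
$\phi(x)=(1-\eta)^{p-1}\|x\|^p-\eta^{1-p}m_p^p$. Convexity gives
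$\|x\|^p\le(1-\eta)^{1-p}\|x-z\|^p+\eta^{1-p}\|z\|^p$, which implies (a). Claim (b) is
clear. Since $m_p\le\eta W$, we have $\int\|x\|^pd\rho\ge(1-\eta)^pW^p$ and
$\eta^{1-p}m_p^p\le\eta W^p$, which give (c). Claim (d) follows from
$|\min(\phi,1)|\le\eta^{1-p}\le W^{p-1}$ and $W\ge1$.

\emph{The case $0<W<1/\eta$.} Put $D(x,z)=\min(\|x-z\|,n)$. Choose $n$ so large that the
optimal cost between $\rho$ and $\mu$ for $D^p$ is at least $(1-\eta)W^p$, and let
$\gamma$ be an optimal plan. The cost $D^p$ is bounded and Lipschitz. By Kantorovich
duality \cite[Thm.~5.10]{Vil}, there are bounded Lipschitz functions $f,g$ with
$\int f\,d\mu=0$ and
\begin{equation}\label{eq:dual}
 g(x)\le f(z)+D(x,z)^p\quad\text{for all $x,z$, with equality $\gamma$-almost everywhere.}
\end{equation}
At a point of equality, $f(z)-f(z')\le D(x,z')^p-D(x,z)^p$ for all $z'$, so
$|\nabla^-f|(z)\le pD(x,z)^{p-1}$. Lemma~\ref{lem:iso}(iii) now gives
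\begin{equation}\label{eq:fbound}
 \int|f|^{p'}d\mu\le C\int D^pd\gamma\le CW^p .
\end{equation}
Let $b=\eta^{1-p}$ and $\kappa=\int\max(f,-b)\,d\mu=\int(-b-f)_+d\mu$. Since
$b^{1-p'}=\eta$ and $\eta W<1$,
\begin{equation}\label{eq:kappa}
 0\le\kappa\le b^{1-p'}\int|f|^{p'}d\mu\le C\eta W^p\le CW^{p-1}\le Cb .
\end{equation}
Define
\[
 \phi=\max(g,-b)-\kappa,\qquad u(x)=\inf_z\big(f_+(z)+D(x,z)^p\big)^{1/p}.
\]
The function $u$ is an infimum of $1$-Lipschitz functions. By \eqref{eq:dual},
$\max(g(x),-b)\le\max(f(z),-b)+\|x-z\|^p$, which gives (a). Claim (b) follows from
$g_+\le u^p$ and \eqref{eq:kappa}. Claim (c) follows from
$\int g\,d\rho\ge(1-\eta)W^p$ and \eqref{eq:kappa}. Finally, $\gamma$-almost everywhere,
\[
 |\min(\phi(x),1)|\le|f(z)|+\kappa+\min(D^p,1),\qquad u(x)^p\le|f(z)|+D^p .
\]
Together with \eqref{eq:fbound}, \eqref{eq:kappa} and Markov's inequality, these give
(d).

\emph{Measurability.} Let $\rho\ne\mu$. The function $\phi$ built for $\rho$ is
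continuous, bounded below and of growth at most $p$, and $\{u\ge1/2\}$ is closed. So the
same pair satisfies (c) and (d), with $2C$ in place of $C$, on a $W_p$-neighbourhood of
$\rho$. Countably many of these neighbourhoods cover the separable space
$\mathcal P_p\setminus\{\mu\}$. Assign to each measure the pair of the first
neighbourhood that contains it.
\end{proof}

Claim (d) does not control the large positive values of $\phi$ in $L^{p'}$. The next
lemma handles them. Such values occur only in the tail of the prior, where enlarging a
set multiplies its mass by more than the likelihood can lose.

\begin{lemma}\label{lem:tail}
Let $\phi$ and $u\ge0$ be measurable on $\X\times\R^d$. Suppose that $u$ is
$1$-Lipschitz in $x$ and that $\phi(x,y)\le\min\{u(x,y),\|x\|+m_p\}^p$. For $T\ge1$ put
$h_T(x)=\PP\big(\phi(x,\G(x)+\xi)>T^p\big)$. For each $a>1$ there is $c_a>0$, depending
only on $a$, such that
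\[
 \int h_T^a\,d\mu\le e^{-c_aT^2}\,\PP\big(u(X,Y)\ge1/2\big).
\]
\end{lemma}
\begin{proof}
Let $C_a$ be as in Lemma~\ref{lem:shift}, and put $\beta=\min\{1/2,1/(8C_a)\}$ and
$t=\beta\sigma^2T$. By \eqref{eq:normal}, $t\le T/2$ and $L_1t\le\beta T$. Let
$k(x)=\PP(u(x,\G(x)+\xi)\ge1/2)$.

Suppose $\|x-x'\|<t$. If $\phi(x,y)>T^p$, then $u(x,y)>T$ and hence $u(x',y)\ge1/2$.
Also $|\G(x)-\G(x')|\le\beta T$. The second inequality of Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:harnack}
 h_T(x)^a\le e^{C_a\beta^2T^2}k(x').
\end{equation}
For $s>0$ let $A=\{h_T^a>s\}$. Points of $A$ satisfy $\|x\|>T-m_p$. So points of $A^t$
satisfy $\|x\|>T/2-m_p\ge2m_1+T/4$, and Lemma~\ref{lem:iso}(i) gives
$\mu(A^t)\le\Psi(-T/(4\sigma))$. By Lemma~\ref{lem:iso}(ii) and \eqref{eq:harnack},
\[
 \mu(h_T^a>s)\le e^{-\beta T^2/4}\mu(A^t)
 \le e^{-\beta T^2/4}\,\mu\big(e^{C_a\beta^2T^2}k>s\big).
\]
Integration in $s$ proves the claim with $c_a=\beta/8$.
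\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Claim (i):} Write $\varepsilon=\varepsilon_p$ and
$V=\max(U_p,\widehat U_p)^{1/p}$. By Lemma~\ref{lem:samedata} and \eqref{eq:normal}, it
suffices to show that $|U_p^{1/p}-\widehat U_p^{1/p}|\le C\varepsilon$. This is trivial
if $\varepsilon=0$ or $V\le2\varepsilon$, so assume that $\eta=\varepsilon/V$ lies in
$(0,1/2)$. Since $V^{p-1}(V-v)\le V^p-v^p$ for $0\le v\le V$, it is enough to prove
\begin{equation}\label{eq:goal}
 |U_p-\widehat U_p|\le C\varepsilon V^{p-1}.
\end{equation}

Label $Y$ and $\tilde Y$ as $Y^+$ and $Y^-$ in such a way that $\U(X;Y^+)=V^p$. Apply
Lemma~\ref{lem:potential} to $\rho=\mathrm{Law}(X|Y^+=y)$ for each $y$. This gives
jointly measurable functions $\phi(x,y)$ and $u(x,y)$. Using (c) for $Y^+$ and (a) for
$Y^-$, we get
\begin{equation}\label{eq:linear}
 |U_p-\widehat U_p|\le C\varepsilon V^{p-1}+\E\phi(X,Y^+)-\E\phi(X,Y^-).
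\end{equation}
We split $\phi=\min(\phi,1)+(\phi-1)_+$.

\emph{The bounded part.} Given $(X,\tilde X)$, the variables $Y^\pm$ are Gaussian with
identity covariance, and their means are at distance $\Delta$. On $\{\Delta\le1\}$ we
apply Lemma~\ref{lem:shift} conditionally with $a=p'$, and then H\"older's inequality.
The complement has probability at most $\varepsilon^p$. Thus every bounded measurable $F$
satisfies
\begin{equation}\label{eq:bounded}
 |\E F(X,Y^+)-\E F(X,Y^-)|\le C\varepsilon\|F(X,Y^+)\|_{p'}+2\varepsilon^p\sup|F| .
\end{equation}
For $F=\min(\phi,1)$, claims (b) and (d) bound the right side by
$C\varepsilon V^{p-1}+C\varepsilon^p\eta^{1-p}=2C\varepsilon V^{p-1}$.

Claim (d) also gives $\PP(u(X,Y^+)\ge1/2)\le CV^p$. Apply \eqref{eq:bounded} to the
indicator of $\{u\ge1/2\}$ and use $\varepsilon<V$. This gives a bound of the same form
for $Y^-$. Whichever of the two is $Y$, we therefore have
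\begin{equation}\label{eq:umass}
 \PP(u(X,Y)\ge1/2)\le CV^p .
\end{equation}

\emph{The unbounded part.} For $T\ge1$ let
\[
 Q(T)=\big|\PP(\phi(X,Y)>T^p)-\PP(\phi(X,\tilde Y)>T^p)\big| .
\]
Take $a=\sqrt{p'}$, so that $p'/a=a$. By Lemma~\ref{lem:shift}, the two probabilities,
conditioned on $(X,\tilde X)$, differ by at most
$C_a\Delta e^{C_a\Delta^2}h_T(X)^{1/a}$. For any $\tau>0$, H\"older's inequality gives
\[
 Q(T)\le C_ae^{C_a\tau^2T^2}\varepsilon\Big(\int h_T^a\,d\mu\Big)^{1/p'}+\PP(\Delta>\tau T).
\]
Choose $\tau$ with $C_a\tau^2=c_a/(2p')$. Lemma~\ref{lem:tail} and \eqref{eq:umass} yield
\[
 Q(T)\le Ce^{-cT^2}\varepsilon V^{p-1}+\PP(\Delta>\tau T).
\]
The contribution of $(\phi-1)_+$ to \eqref{eq:linear} is therefore at most
\[
 \int_1^\infty pT^{p-1}Q(T)\,dT\le C\varepsilon V^{p-1}+\tau^{-p}\varepsilon^p
 \le C\varepsilon V^{p-1}.
\]
This proves \eqref{eq:goal}.

\emph{Claim (ii):} Here we do not use \eqref{eq:normal}. If $\varepsilon_1=0$, the claim
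is Lemma~\ref{lem:samedata}. Otherwise apply Theorem~\ref{thm:moment} with $p=1$ and
$q'=\log(e^2+1/\varepsilon_1)$. Lemma~\ref{lem:iso}(i) gives
$m_{q'}\le2m_1+C\sigma\sqrt{q'}$. Since $H\le\min(\sqrt2,\Delta/2)$, we also have
$\|H\|_q\le\sqrt2\,\varepsilon_1^{1-1/q'}\le\sqrt2\,e\,\varepsilon_1$. The claim follows.
\end{proof}

\section{Applications and examples}\label{sec:examples}

\subsection{Empirical and truncated priors}

Suppose that Assumption~\ref{ass:iso} holds with the same constants for all designs
$\theta$, and let $1<p<\infty$. Then \eqref{eq:headline} is uniform in $\theta$, and any
maximizer $\tilde\theta$ of $\widetilde U_p$ satisfies
\[
 U_p(\tilde\theta)^{1/p}\ge\sup_\theta U_p(\theta)^{1/p}-2K\,W_p(\mu,\tmu).
\]
The constant does not depend on $\tmu$, so it is deterministic when $\tmu$ is the
empirical measure $\mu_M$ of $M$ independent samples. If $\mu$ is Gaussian with
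covariance eigenvalues $\lambda_j$ and $\tmu$ is its Karhunen--Lo\`eve truncation after
$n$ terms, the error in $\sqrt{U_2}$ is at most $K(\sum_{j>n}\lambda_j)^{1/2}$.

The experiment in \cite[Sec.~4.1]{HMR} has $\mu=\mathcal N(0,1)$ and $L_1=100\theta^6$
with $|\theta|\le1$. Condition \eqref{eq:largenoise} fails there for $|\theta|>0.41$.
Theorem~\ref{thm:moment} with $q=3/2$ gives
\[
 \sup_\theta|U_1(\theta)-\widetilde U_1(\theta)|\le(2+400\,m_3)\,W_{3/2}(\mu,\mu_M).
\]
For the normal law, $\E W_q^q(\mu,\mu_M)=O(M^{-q/2})$ when $1\le q<2$
\cite[Cor.~6.14]{BoL}. The expected error is therefore $O(M^{-1/2})$. This is the rate
observed in \cite{HMR}, without the factor $\sqrt{\log\log M}$ predicted there.

\subsection{Sharpness of the bounds}

In the following examples $d=1$ and $\Gamma=1$.

\begin{example}[The logarithm and the order of the distance]\label{ex:log}
Let $\mu=\mathcal N(0,\operatorname{diag}(1,0))$ on $\R^2$ and $\G(x)=x_2$, so that
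$U_p=0$. Let $\tilde X=(X_1,T\mathbf 1_{X_1>a})$ and $v=\Psi(-a)$. Then
$W_k(\mu,\tmu)=Tv^{1/k}$. For $T=1$,
\[
 \widetilde U_1\ge\E\big|\E[X_1|\tilde Y]\big|\ge\E[X_1\operatorname{sgn}\tilde Y]
 \ge(2\Psi(1)-1)\,av .
\]
Since $a\sim\sqrt{2\log(1/v)}$ as $a\to\infty$, the order in Theorem~\ref{thm:main}(ii)
is attained.

Now fix $a$ and let $T\to\infty$. In the limit the data reveal whether $X_1>a$, so
$\liminf\widetilde U_p/T^p\ge2v(1-v)$. Letting $v\to0$ shows that \eqref{eq:headline}
fails with $W_k$ on the right for every $k<p$.

Finally, take $\G(x)=L_1x_2$ and $\tilde X=(X_1,X_1/L_1)$. Then $\widetilde U_p$ stays
bounded away from zero, while $W_p(\mu,\tmu)=m_p/L_1$. So the constant in
\eqref{eq:headline} must grow at least linearly in $L_1$.
\end{example}

\begin{example}[A disconnected prior]
Let $\mu$ be uniform on $\{0,1\}$, let $\tmu$ be uniform on $\{0,1+t\}$, and let
$\G(x)=(x-1)_+$. Then $U_p=0$, while $\widetilde U_p=(1+t)^p(\Psi(t/2)-\frac12)$ is of
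order $t$ as $t\to0$. Moreover
$W_p^p(\mu^y,\tmu^y)\ge|\tmu^y(\{0\})-\frac12|$, and the average of the right side is of
order $t$. The linear rates in Theorems~\ref{thm:moment} and \ref{thm:posterior} are
thus optimal, and no tail condition can replace Assumption~\ref{ass:iso}(ii) in
\eqref{eq:headline}. This example satisfies the hypotheses of \cite{HMR}, and the right
side of \eqref{eq:partial} is of order $\sqrt t$.
\end{example}

\begin{example}[The criterion is more stable than the posterior]\label{ex:bimodal}
Let $\mu=\mathcal N(0,1)$, $\tmu=\mathcal N(t,1)$ and $\G(x)=L|x|$, with $t\downarrow0$.
For $y\ge0$, the evidence is comparable to $e^{-y^2/(2+2L^2)}$. For $y\ge L$ we have
$\mu^y([-1,1])\le e^{-(y-L)^2/2}/\pi(y)$. So $\mu^y([-1,1])\le t/8$ for $y\ge y_t$, where
\[
 y_t^2\sim2(1+L^{-2})\log(1/t),\qquad \PP(Y\ge y_t)=t^{L^{-2}+o(1)} .
\]
The measure $\mu^y$ is symmetric and $\tmu^y\propto e^{tx}\mu^y$. For $y\ge y_t$ it
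follows that
\[
 \tmu^y(x>0)-\frac12=\frac{\int\sinh(t|x|)\,d\mu^y}{2\int\cosh(t|x|)\,d\mu^y}
 \ge\frac{\tanh t}4 .
\]
For small $t$, every coupling therefore moves mass at least $t/10$ from $(-\infty,-1)$
to $(0,\infty)$. Hence
\[
 \E^{\pi(y)}W_p^p(\mu^y,\tmu^y)\ge t^{1+L^{-2}+o(1)} .
\]
When $(p-1)L^2>1$, the $p$-th root of this quantity is not $O(t)$. Nevertheless
$|U_p^{1/p}-\widetilde U_p^{1/p}|=O(t)$ by Theorem~\ref{thm:main}.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The stability of the Wasserstein information criteria requires no relation between the
noise level and the tails of the prior. For priors without atoms, Lipschitz dependence
of $U_p$ on the forward map is governed by a single moment. For isoperimetric priors and
$p>1$, the error in $U_p^{1/p}$ is controlled by the $W_p$ error of the prior, even when
the error in the posterior is not.

Two questions remain. The constant in \eqref{eq:headline} grows quadratically in $L_1$,
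while Example~\ref{ex:log} forces only linear growth, and we do not know the true order.
Also, Theorem~\ref{thm:main} uses Gaussian noise through Lemma~\ref{lem:shift}, and we
have not determined which other likelihoods admit the same bound.

\end{document}
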